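# Smoothing of strongly monotone equilibrium constraints without rank conditions: convergence to M-stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Facchinei, Jiang and Qi treats mathematical programs with strongly monotone equilibrium constraints and compact feasible sets. Its limit points are C-stationary when the active lower-level gradients are linearly independent. We replace linear independence by the existence of uniformly bounded lower-level multipliers, which follows from Slater's condition. The original method may then converge to a point that is not even weakly stationary. We add a rule for choosing the starting point of each smoothed problem, and we prove that every limit point is then M-stationary for a suitable lower-level multiplier. No rank condition and no constraint qualification for the KKT reformulation is needed. The rule uses approximate solutions of fixed-point equations. These exist when the upper-level feasible set has positive reach, for instance when it is convex. An example shows that mere existence of multipliers would not suffice.

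**Key words.** equilibrium constraints – strong monotonicity – smoothing – nonunique multipliers – M-stationarity – global convergence

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) minimizes a function over the solutions of a parametric variational inequality. Facchinei, Jiang and Qi [4] proposed to smooth the complementarity conditions in the KKT system of that inequality. They assume strong monotonicity, compactness, and linear independence of the active lower-level gradients. Their main result [4, Theorems 4 and 5] is that stationary points of the smoothed problems accumulate only at strong C-stationary (SCS) points.

Later work has strengthened the conclusion or weakened the constraint qualification.

- Fukushima and Pang [6] and Scholtes [21] obtain B-stationarity from MPEC-LICQ, second-order conditions and a nondegeneracy hypothesis.
- For relaxation schemes, MPEC-MFCQ gives C-stationarity [11]. A constant positive linear dependence condition gives M-stationarity if the subproblems are solved exactly [13,14].
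- Asymptotic regularity conditions are used in [1,24].
- Under MPEC-MFCQ, the recent methods of Bai, Zeng and Zhang [2] and of Nurkanović and Leyffer [16] reach M-stationary and B-stationary points, respectively.

All these results impose a constraint qualification on the KKT reformulation at the limit. When the lower-level multiplier is not unique, even the Guignard qualification can fail at every multiplier [7]. The implicit programming methods of [15] avoid the reformulation, but rely on a constant rank condition to make the solution map piecewise smooth.

In this paper we keep the monotonicity and compactness assumptions of [4]. In place of linear independence we ask only for bounded lower-level multipliers. The unmodified method survives this weakening under the Slater and constant rank conditions (Theorem 1), but not under Slater's condition alone (Example 1). Our main result, Theorem 2, shows that a rule for choosing starting points removes the need for any rank condition. The same rule improves the conclusion from C- to M-stationarity, and it produces convergent approximate multipliers. To our knowledge, no convergence result of this kind has been published under these hypotheses. It covers problems whose KKT reformulation satisfies no constraint qualification at the solution (Example 2).

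The rule takes a proximal step in which the derivatives of the data are frozen at the current point, while the lower-level multiplier remains free. This has two costs. The step is a fixed-point equation in the upper-level variables rather than a minimization problem. Moreover, we guarantee its solvability only for upper-level sets of positive reach.

Section 2 gives the assumptions, and Section 3 studies the smoothed problems. Section 4 derives optimality conditions from the proximal step. The algorithms are analyzed in Section 5. Section 6 contains three examples, and Section 7 concludes.

## 2. Problem formulation and preliminaries

We study the problem

$$
\min f(x,y)\quad\text{s.t.}\quad x\in X_{\rm ad},\quad y\in C(x),\quad (y'-y)^TF(x,y)\ge0\ \ \forall y'\in C(x), \tag{1}
$$

where $C(x)=\{y\in\mathbb R^m: g(x,y)\ge0\}$. The functions $f:\mathbb R^{n+m}\to\mathbb R$ and $F:\mathbb R^{n+m}\to\mathbb R^m$ are $C^1$. The function $g:\mathbb R^{n+m}\to\mathbb R^l$ is $C^2$, and its components are concave in $y$. The following assumptions of [4] are in force throughout.

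**A1** $C(x)\ne\emptyset$ for all $x$ in an open set $A\supseteq X_{\rm ad}$.

**A2** There is a bounded open set $B$ that contains $C(x)$ for all $x\in A$.

**A3** For some $\alpha>0$, $d^T\nabla_yF(x,y)d\ge\alpha\|d\|^2$ for all $(x,y)\in A\times B$ and all $d$.

**A4** $X_{\rm ad}$ is nonempty and compact.

The variational inequality then has a unique solution $y(x)$. Put $L(x,y,\lambda)=F(x,y)-\nabla_yg(x,y)\lambda$. Let $\Lambda(x)$ be the set of $\lambda$ such that, with $y=y(x)$,

$$
L(x,y,\lambda)=0,\qquad z=g(x,y)\ge0,\qquad\lambda\ge0,\qquad\lambda^Tz=0. \tag{2}
$$

Assumption A5 of [4] requires the active gradients $\nabla_yg_i(x,y(x))$ to be linearly independent. We assume instead:

**A5′** There is a constant $\kappa$ such that, for every $x\in X_{\rm ad}$, the set $\Lambda(x)$ contains some $\lambda$ with $\|\lambda\|_1\le\kappa$.

This is the sequentially bounded constraint qualification of [15], stated on a compact set. It is in force except in Example 3.

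We say that *Slater's condition* holds if for each $x\in X_{\rm ad}$ there is $\hat y$ with $g(x,\hat y)>0$. This clearly follows from A5, and it implies A5′. Indeed, multipliers then exist, and by compactness we may take $g_i(x,\hat y)\ge\gamma$ with $\gamma>0$ independent of $x$. If $L(x,y,\lambda)=0$ and $\lambda\ge0$, concavity gives

$$
\gamma\|\lambda\|_1\le\lambda^Tg(x,\hat y)\le\lambda^Tg(x,y)+F(x,y)^T(\hat y-y), \tag{3}
$$

and the right side is bounded at solutions of (2). By Carathéodory's theorem, A5′ also holds whenever $g(x,y)=Gy+h(x)$, with or without a Slater point.

We write $J=D_yg$, $K=D_xg$, $M=D_yL$ and $N=D_xL$ for the partial Jacobians. By A3 and concavity, $d^TMd\ge\alpha\|d\|^2$ whenever $x\in X_{\rm ad}$, $y\in B$ and $\lambda\ge0$. The limiting normal cone to $X_{\rm ad}$ at $x$ is $\mathcal N(x)$, the set-valued projection onto $X_{\rm ad}$ is $\Pi$, and $t^-=\max(-t,0)$.

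A feasible point $(x,y)$ is *weakly stationary* if, for some $\lambda\in\Lambda(x)$ and $z=g(x,y)$, there are $\theta,u,v,q$ with

$$
M^T\theta+J^Tu=\nabla_yf,\qquad v=J\theta,\qquad q=\nabla_xf-N^T\theta-K^Tu, \tag{4}
$$

$$
-q\in\mathcal N(x),\qquad z_iu_i=\lambda_iv_i=0\quad(i=1,\dots,l). \tag{5}
$$

An index $i$ is *biactive* if $z_i=\lambda_i=0$. The point is

- *M-stationary* if the multipliers can be chosen so that, for each biactive $i$, either $u_iv_i=0$ or $u_i,v_i>0$;
- *strongly stationary* if they can be chosen so that $u_i,v_i\ge0$ for each biactive $i$.

The SCS conditions [4, (12)] consist of (4), (5) and $u_iv_i\ge0$, with the normal vector expressed through Clarke's subdifferential of the distance function. That subdifferential contains all limiting normals of norm at most one [19, Example 8.53]. Hence M-stationary points are SCS points.

The last assumption is used only to show that our subproblems are solvable.

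**A6** For some $\rho>0$, every point within distance $\rho$ of $X_{\rm ad}$ has a unique projection onto it.

This is the positive reach property. It holds for convex sets. It also holds for compact sets defined by $C^2$ equations and inequalities that satisfy the Mangasarian–Fromovitz condition [17,19].

## 3. Smoothing the problem

Fix $\delta\in\{0,1\}$, where $\delta=0$ is allowed only under Slater's condition. Let $e=(1,\dots,1)^T$. For $\mu>0$ consider the system

$$
L(x,y,\lambda)=0,\qquad z=g(x,y)+\delta\mu^2e,\qquad z,\lambda>0,\qquad z_i\lambda_i=\mu^2\quad(i=1,\dots,l). \tag{6}
$$

Problem $(P_\mu)$ is to minimize $f$ subject to $x\in X_{\rm ad}$ and (6). For $\delta=0$ this is the smoothed problem of [4]. The shift $\delta=1$ serves for problems without Slater points.

The first lemma adapts a familiar barrier estimate; compare [12].

**Lemma 1.** *The map $y(\cdot)$ is continuous on $X_{\rm ad}$. There are $\bar\mu,c>0$ such that, for $x\in X_{\rm ad}$ and $0<\mu\le\bar\mu$, system (6) has a unique solution $(y_\mu(x),z_\mu(x),\lambda_\mu(x))$. This solution is continuous in $x$ and satisfies*

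$$
y_\mu(x)\in B,\qquad\|\lambda_\mu(x)\|\le c,\qquad\|y_\mu(x)-y(x)\|\le c\mu .
$$

*Proof.* Let $x^k\to x$ in $X_{\rm ad}$. By A2 and A5′, the points $y(x^k)$ and suitable multipliers are bounded. Their limit points satisfy (2) at $x$, so $y(x^k)\to y(x)$.

Let $C_\mu(x)=\{y:g(x,y)+\delta\mu^2e\ge0\}$. For small $\mu$ this convex set lies in $B$ for all $x\in X_{\rm ad}$. Otherwise there would be $\mu_k\to0$ and segments in $C_{\mu_k}(x^k)$ joining $y(x^k)$ to points outside $B$. These segments meet the compact boundary of $B$. A limit of such boundary points would belong to some $C(x)$, contradicting A2. Thus $F(x,\cdot)$ is strongly monotone on the compact convex set $C_\mu(x)$.

Define $\beta(y)=-\mu^2\sum_i\log(g_i(x,y)+\delta\mu^2)$, with value $+\infty$ where some argument is nonpositive. This function is proper, lower semicontinuous and convex, and (6) is equivalent to $F(x,y)+\nabla\beta(y)=0$. Brouwer's theorem, applied to $y\mapsto\operatorname{prox}_\beta(y-F(x,y))$ on $C_\mu(x)$, gives a solution. Strong monotonicity makes it unique.

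Let $(y,z,\lambda)$ be this solution. Put $y^\circ=y(x)$, and take $\lambda^\circ\in\Lambda(x)$ with $\|\lambda^\circ\|_1\le\kappa$. Strong monotonicity and concavity give

$$
\begin{aligned}
\alpha\|y-y^\circ\|^2&\le\lambda^TJ(x,y)(y-y^\circ)-(\lambda^\circ)^TJ(x,y^\circ)(y-y^\circ)\\
&\le(\lambda-\lambda^\circ)^T\big(g(x,y)-g(x,y^\circ)\big)\le\mu^2\big(l+\delta\kappa-\delta\|\lambda\|_1\big).
\end{aligned}
$$

This bounds $\|y-y^\circ\|$. For $\delta=1$ it also gives $\|\lambda\|_1\le l+\kappa$. For $\delta=0$ the bound on $\lambda$ follows from (3). Finally, boundedness and uniqueness imply continuity in $x$. □

Put $f_0(x)=f(x,y(x))$ and $f_\mu(x)=f(x,y_\mu(x))$. After enlarging $c$ we have

$$
|f_\mu(x)-f_0(x)|\le c\mu\qquad(x\in X_{\rm ad}). \tag{7}
$$

In particular, global solutions of $(P_\mu)$ accumulate at global solutions of (1) as $\mu\to0$.

Under A5′ the map $y(\cdot)$ need not be locally Lipschitz. We need only the following estimate at a fixed point, whose proof is in the spirit of Robinson [18].

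**Lemma 2.** *Let $x^*\in X_{\rm ad}$, $y^*=y(x^*)$ and $z^*=g(x^*,y^*)$. Let $r_j\downarrow0$, and let $x^j\in X_{\rm ad}$ satisfy $\Delta x:=x^j-x^*=O(r_j)$. Let $(y^j,z^j,\lambda^j)$ solve (6) at $x^j$ with $\mu=r_j^2$, and put $\Delta y=y^j-y^*$. Then*

$$
\|\Delta y\|+\|z^j-z^*\|+\operatorname{dist}(\lambda^j,\Lambda(x^*))=O(r_j).
$$

*Moreover, with $J,K$ evaluated at $(x^*,y^*)$ and $M,N$ at $(x^*,y^*,\lambda^j)$, every $\bar\lambda\in\Lambda(x^*)$ satisfies*

$$
N\Delta x+M\Delta y=J^T(\lambda^j-\bar\lambda)+o(r_j),\qquad K\Delta x+J\Delta y=z^j-z^*+o(r_j). \tag{8}
$$

*Proof.* Put $t_j=r_j+\|\Delta y\|$. By Lemma 1, $t_j\to0$ and $\{\lambda^j\}$ is bounded. Since $L(x^*,y^*,\lambda^j)=-J^T(\lambda^j-\bar\lambda)$, Taylor expansion of (6) gives (8) with $o(t_j)$ in place of $o(r_j)$. The remainders do not depend on $\bar\lambda$.

The set $\Lambda(x^*)$ is the nonempty polyhedron

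$$
\{\lambda\ge0:\ J^T\lambda=F(x^*,y^*),\ \ \lambda_i=0\text{ if }z_i^*>0\}.
$$

The vector $\lambda^j$ violates this system by $O(t_j)$, because $\lambda_i^j=r_j^4/z_i^j$. By Hoffman's theorem [10], the distance to the solution set of a fixed consistent linear system is at most a constant times the residual. Hence there are $\bar\lambda^j\in\Lambda(x^*)$ with $\lambda^j-\bar\lambda^j=O(t_j)$.

Multiply the first expansion by $\Delta y^T$ and substitute the second. This gives

$$
\alpha\|\Delta y\|^2\le(\lambda^j-\bar\lambda^j)^T(z^j-z^*)+O(r_jt_j)+o(t_j^2)\le l\,r_j^4+O(r_jt_j)+o(t_j^2).
$$

If $r_j/t_j\to0$ along a subsequence, division by $t_j^2$ yields $\alpha\le0$. Thus $t_j=O(r_j)$, and all the assertions follow. □

## 4. Optimality conditions

Without linear independence, equation (4) does not by itself bound $u$. The missing bound is a form of the theorem on scaled projections due to Dikin, Stewart [22] and Todd [23]. For a matrix $J$, let $\chi(J)$ be the largest value of $1/\sigma_{\min}(J_S)$ over all linearly independent sets $S$ of rows. We put $\chi(0)=0$.

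**Lemma 3.** *If $\operatorname{sign}u_i=\operatorname{sign}(J\theta)_i$ for all $i$, then $\|u\|\le\chi(J)\|J^Tu\|$.*

*Proof.* Consider the polyhedron

$$
P=\{w:\ J^Tw=J^Tu,\ \ w_iu_i\ge0\text{ for all }i,\ \ w_i=0\text{ if }u_i=0\}.
$$

A nonzero recession direction $w$ would satisfy $0=\theta^TJ^Tw=\sum_i(J\theta)_iw_i>0$. So $P$ is bounded, and $u$ is a convex combination of its vertices. The support of a vertex indexes linearly independent rows of $J$. Hence every vertex has norm at most $\chi(J)\|J^Tu\|$. □

The constant $\chi(J)$ can blow up near a point where a rank drops. For this reason we freeze the derivatives.

Fix a *centre* $(\bar x,\bar y)\in X_{\rm ad}\times B$, a *radius* $r\in(0,\sqrt{\bar\mu}\,]$, and a *type*, 1 or 2. For $x\in X_{\rm ad}$, let $(y,z,\lambda)$ solve (6) with $\mu=r^2$. Evaluate $\nabla f,J,K$ at $(\bar x,\bar y)$, and evaluate $M,N$ at $(\bar x,\bar y,\lambda)$. With these data, define $(\theta,u,v,q)$ by (4) and

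$$
z_iu_i-a\,(u_i^-)^2=\lambda_iv_i-b\,(v_i^-)^2\qquad(i=1,\dots,l). \tag{9}
$$

Here $(a,b)=(0,\sqrt r)$ for type 1, and $(a,b)=(\sqrt r,0)$ for type 2. A *trial* is a pair $(p,x)$ such that

$$
\|p\|\le1,\qquad x\in\Pi(\bar x-rp),\qquad\Big\|p-\frac{q}{\sqrt{1+\|q\|^2}}\Big\|\le r. \tag{10}
$$

If the derivatives were not frozen and $a=b=0$, then $q$ would equal $\nabla f_\mu(x)$, and (10) would describe an inexact proximal step for $(P_\mu)$. The extra terms in (9) produce one-sided sign conditions in the limit. Related conditions appear in the work of Benko and Gfrerer [3] and of Harder [9], who also uses a topological existence argument.

**Proposition 1.** *For fixed radius and type, $(\theta,u,v,q)$ is uniquely defined and continuous in $(\bar x,\bar y,x)$. The numbers $u_i$ and $v_i$ have the same sign, and*

$$
\alpha\|\theta\|\le\|\nabla_yf(\bar x,\bar y)\|. \tag{11}
$$

*If A6 holds and $r\le\rho$, then a trial exists for every centre.*

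*Proof.* Each side of (9) is a continuous increasing bijection of $\mathbb R$ that fixes $0$. Thus (9) reads $u_i=\psi_i(v_i)$, where $\psi_i$ is continuous, increasing and preserves signs. The map $\theta\mapsto M^T\theta+J^T\psi(J\theta)$ is continuous and strongly monotone, so (4) and (9) have a unique solution. Multiplying the first equation of (4) by $\theta^T$ and using $u^Tv\ge0$ gives (11).

For fixed $r$ we have $z_i\ge r^4/c$, so the solution is locally bounded as a function of $(\bar x,\bar y,x)$. Together with uniqueness, this gives continuity.

Under A6, the point $x=\Pi(\bar x-rp)$ is a continuous function of $p$ on the unit ball. Hence $p\mapsto q/\sqrt{1+\|q\|^2}$ maps that ball continuously into itself. Any Brouwer fixed point gives a trial. □

Since (10) has a positive tolerance, a simplicial method [20] finds a trial in finitely many evaluations of this map. Any trial will do in what follows.

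The next proposition is the core of the analysis. It shows that trials which fail to decrease the objective yield stationarity multipliers.

**Proposition 2.** *Let $x^*\in X_{\rm ad}$, $y^*=y(x^*)$ and $r_j\downarrow0$. Let $(p^j,x^j)$ be trials of one type, with centre $(x^*,y^*)$ and radius $r_j$, such that*

$$
f_0(x^j)\ge f_0(x^*)-r_j^2. \tag{12}
$$

*For type 2, assume in addition that $\Lambda(x^*)$ is a singleton.*

*Then $\|x^j-x^*\|=o(r_j)$, and the associated sequence $(\lambda^j,\theta^j,u^j,v^j,q^j)$ is bounded. Each of its limit points has $\lambda^*\in\Lambda(x^*)$ and satisfies (4), (5) and $u_i^*v_i^*\ge0$ at $(x^*,y^*)$. For every biactive $i$ we have $v_i^*\ge0$ in the case of type 1, and $u_i^*\ge0$ in the case of type 2. In particular, $(x^*,y^*)$ is M-stationary.*

*Proof.* We omit the index $j$ and use the notation of Lemma 2. Since $x^*\in X_{\rm ad}$, the projection in (10) gives $\|\Delta x+rp\|\le r\|p\|$. Therefore

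$$
\|\Delta x\|\le2r,\qquad p^T\Delta x\le-\frac{\|\Delta x\|^2}{2r}, \tag{13}
$$

and Lemma 2 applies.

By Lemma 1 and (11), the vectors $\lambda$, $\theta$, $v$ and $J^Tu$ are bounded. The matrix $J$ does not depend on $j$, so Lemma 3 shows that $u$ is bounded, and then so is $q$. Pass to any subsequence along which $(\lambda,\theta,u,v,q)$ converges. The limit satisfies (4) and $u_i^*v_i^*\ge0$, and $\lambda^*\in\Lambda(x^*)$ by Lemma 2.

We now expand $f$, substitute (4), and use (8) with $\bar\lambda=\lambda^*$:

$$
\begin{aligned}
f(x,y)-f(x^*,y^*)&=q^T\Delta x+\theta^T(N\Delta x+M\Delta y)+u^T(K\Delta x+J\Delta y)+o(r)\\
&=q^T\Delta x+v^T(\lambda-\lambda^*)+u^T(z-z^*)+o(r).
\end{aligned} \tag{14}
$$

We claim that every product $u_i(z_i-z_i^*)$ and $v_i(\lambda_i-\lambda_i^*)$ is bounded above by $o(r)$. Since $u_i$ and $v_i$ have the same sign, (9) can be written as

$$
z_i|u_i|+a(u_i^-)^2=\lambda_i|v_i|+b(v_i^-)^2. \tag{15}
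$$

There are three cases.

(i) *The products $u_i(z_i-z_i^*)$ with $z_i^*=0$, and $v_i(\lambda_i-\lambda_i^*)$ with $\lambda_i^*=0$.* These equal $z_iu_i$ and $\lambda_iv_i$. If $u_i,v_i<0$, they are negative. Otherwise $z_iu_i=\lambda_iv_i=O(\min(z_i,\lambda_i))$, and $\min(z_i,\lambda_i)\le\mu=r^2$.

(ii) *The product $u_i(z_i-z_i^*)$ with $z_i^*>0$.* Here $\lambda_i=O(r^4)$, so (15) gives $u_i\to0$. Lemma 2 gives $z_i-z_i^*=O(r)$.

(iii) *The product $v_i(\lambda_i-\lambda_i^*)$ with $\lambda_i^*>0$.* Here $z_i=O(r^4)$. For type 1 we have $a=0$, so (15) gives $v_i=O(r^4)$. For type 2, (15) gives $v_i\to0$. In that case $\lambda_i-\lambda_i^*=O(r)$ by Lemma 2, because $\Lambda(x^*)$ is a singleton.

This proves the claim. Cases (ii) and (iii) also show that $z_i^*u_i^*=\lambda_i^*v_i^*=0$ for all $i$.

Put $\omega=\sqrt{1+\|q\|^2}$, which is bounded and at least $1$. By (10) and (13),

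$$
q^T\Delta x\le\omega\,p^T\Delta x+2\omega r^2\le-\frac{\|\Delta x\|^2}{2r}+O(r^2).
$$

By (7) and (12), the left side of (14) is at least $-(1+c)r^2$. Hence (14) and the claim give $\|\Delta x\|^2/(2r)\le o(r)$, that is, $\Delta x=o(r)$. The convergent subsequence was arbitrary, so this estimate holds for the whole sequence.

The projection in (10) also gives $-p-\Delta x/r\in\mathcal N(x)$. Since $p-q/\omega\to0$ and $\mathcal N$ has closed graph, we obtain $-q^*\in\mathcal N(x^*)$. Thus (5) holds.

Finally, let $i$ be biactive, and recall that (15) holds. For type 1,

$$
\sqrt r\,(v_i^-)^2\le z_i|u_i|=O(r),
$$

so $v_i^*\ge0$. For type 2,

$$
\sqrt r\,(u_i^-)^2\le\lambda_i|v_i|=O(r),
$$

so $u_i^*\ge0$. Either inequality, together with $u_i^*v_i^*\ge0$, gives M-stationarity. □

*Remark 1.* At a local minimizer, (12) holds for all small radii. Thus, under A6, M-stationarity is necessary for optimality in our setting and is a legitimate target for an algorithm. Gfrerer and Ye [8] derive sharp necessary conditions without a qualification on the KKT reformulation. They do not need monotonicity, but they assume that $g$ is independent of $x$ and 2-nondegenerate.

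## 5. Algorithms

We begin with Algorithm S of [4], which takes an arbitrary KKT point of each smoothed problem. The following result extends [4, Theorem 4] and does not use A6.

**Theorem 1.** *Assume A1–A4 and Slater's condition, and let $\delta=0$. Let $w^k$ be KKT points of $(P_{\mu_k})$, where $\mu_k\downarrow0$. Then $\{w^k\}$ is bounded. Let $(x^*,y^*,z^*,\lambda^*)$ be a limit point, and put $I=\{i:z_i^*=0\}$. If every subfamily of $\{\nabla_yg_i\}_{i\in I}$ has constant rank near $(x^*,y^*)$, then $(x^*,y^*)$ is an SCS point.*

*Proof.* Boundedness follows from Lemma 1. Pass to a subsequence converging to the given limit point.

In the KKT conditions [4, (12)], the multipliers of the three blocks of equations can be written as $-\theta$, $-u$ and $(u+v)/2$. The rows corresponding to $y$, $z$ and $\lambda$ then read

$$
M^T\theta+J^Tu=\nabla_yf,\qquad v=J\theta,\qquad z_iu_i=\lambda_iv_i,
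$$

with all data evaluated at $w^k$. As in (11), $\theta$ and $v$ are bounded. For $i\notin I$ we have $u_i\to0$, so $J_I^Tu_I$ is bounded.

For large $k$, rows of $J_I$ that are independent at $w^k$ are also independent at the limit. Hence $\chi(J_I)$ is bounded, and Lemma 3 bounds $u_I$.

Along a further subsequence, the multipliers and the subgradients of the distance function therefore converge. By [4, Proposition 4], a limit of KKT points with these convergence properties is an SCS point. The proof of that proposition uses only continuity of the data and upper semicontinuity of subdifferentials, not A5. □

Example 1 shows that the rank condition cannot be omitted. We now use trials to choose starting points. As in trust-region methods such as [16], the radius is reset at every outer iteration.

**Algorithm M.**

**Step 0** Choose $x^0\in X_{\rm ad}$ and $r_0\in(0,\sqrt{\bar\mu}\,]$. Put $r_j=2^{-j}r_0$ and $\mu_j=r_j^2$. Set $k:=0$.

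**Step 1** Compute $y^k=y_{\mu_k}(x^k)$. For $j=0,\dots,k$ in turn, and for each of the two types, find a trial $(p,x)$ with centre $(x^k,y^k)$ and radius $r_j$. Accept the first trial for which

$$
f_{\mu_k}(x)<f_{\mu_k}(x^k)-r_j^2,
$$

and set $\hat x^k:=x$. If no trial is accepted, set $\hat x^k:=x^k$.

**Step 2** Choose any $x^{k+1}\in X_{\rm ad}$ with $f_{\mu_k}(x^{k+1})\le f_{\mu_k}(\hat x^k)$.

**Step 3** Set $k:=k+1$ and return to Step 1.

Step 2 may consist in running a descent method on $(P_{\mu_k})$ from $\hat x^k$, to any accuracy. If the method is run to stationarity, Algorithm M is Algorithm S with prescribed starting points.

**Theorem 2.** *Assume A1–A4 and A5′. If A6 holds and $r_0\le\rho$, then Algorithm M is well defined. Whether or not A6 holds, every infinite sequence $\{(x^k,y^k)\}$ generated by the algorithm is bounded, and each limit point $(x^*,y^*)$ has the following properties.*

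*(a) It is feasible for (1) and M-stationary. In particular, it is an SCS point.*

*(b) Among the trials computed by the algorithm there is a sequence whose radii $r$ tend to zero, whose centres $(\bar x,\bar y)$ tend to $(x^*,y^*)$, and for which $\|x-\bar x\|/r\to0$. Along this sequence, $(x,y,z,\lambda,\theta,u,v,q)$ converges to a solution of the M-stationarity conditions at $(x^*,y^*)$.*

*(c) If $\Lambda(x^*)$ is a singleton and (4), (5) determine $(\theta,u)$ uniquely, then $(x^*,y^*)$ is strongly stationary.*

*Proof.* The algorithm is well defined by Proposition 1, and the sequence is bounded by Lemma 1.

Put $d_k=r_j^2$ if a trial of radius $r_j$ is accepted at iteration $k$, and $d_k=0$ if none is accepted. By (7) and Steps 1 and 2,

$$
f_0(x^{k+1})\le f_0(x^k)-d_k+2c\mu_k.
$$

Since $f_0$ is bounded and $\sum_k\mu_k<\infty$, we get $\sum_kd_k<\infty$. Each radius is therefore accepted only finitely often. Consequently, for each fixed $j$, both trials of radius $r_j$ are computed and rejected at all sufficiently late iterations.

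Consider a subsequence along which $(x^k,y^k)\to(x^*,y^*)$. By Lemma 1, $y^*=y(x^*)$. Denote by $(p^{k,j},x^{k,j})$ the trial of type 1 and radius $r_j$ at iteration $k$. These pairs lie in a compact set. By a diagonal argument we may assume that, for every $j$,

$$
(p^{k,j},x^{k,j})\to(p^j,x^j)\qquad\text{as }k\to\infty.
$$

For fixed $j$, the associated vectors $(y,z,\lambda,\theta,u,v,q)$ converge as well, by Lemma 1 and Proposition 1. Since $\Pi$ has closed graph, (10) passes to the limit. Thus $(p^j,x^j)$ is a trial with centre $(x^*,y^*)$ and radius $r_j$.

Rejection means that $f_{\mu_k}(x^{k,j})\ge f_{\mu_k}(x^k)-r_j^2$. Letting $k\to\infty$, and using (7) and the continuity of $f_0$, we obtain (12) for every $j$. Proposition 2 now gives (a).

For (b), choose $j_\nu\to\infty$ along which the multipliers in Proposition 2 converge. Then choose $k_\nu$ in the subsequence so large that the centre and all vectors of the trial $(k_\nu,j_\nu)$ are within $r_{j_\nu}^2$ of their limits as $k\to\infty$. By Lemma 2 and Proposition 2, these trials have the stated properties.

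For (c), repeat the argument with the trials of type 2. We obtain two solutions of (4), (5). The first has $v_i\ge0$, and the second has $u_i\ge0$, for all biactive $i$. By uniqueness they coincide, so the point is strongly stationary. □

The multiplier $\lambda^*$ in (a) is supplied by the trials. We do not claim that it is a limit of $\lambda_{\mu_k}(x^k)$.

The hypotheses of (c) hold under A5 and MPEC-LICQ. In that case the algorithm reaches the conclusion of [6,21] without their second-order and nondegeneracy hypotheses. Active-set methods such as [16] also do so. The new case is (a) and (b), where no rank condition holds.

Part (b) provides a counterpart of the finite termination result [4, Theorem 5(a)]. For a trial with centre $(\bar x,\bar y)$, define the computable residual

$$
\varepsilon=r+\frac{\|x-\bar x\|}{r}+\|y-\bar y\|+\sum_{i=1}^l\big(z_i|u_i|+\lambda_i|v_i|+u_i^-v_i^-\big).
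$$

**Corollary 1.** *Assume A1–A4, A5′ and A6, and let $r_0\le\rho$. For every $T>0$, Algorithm M produces a trial with $\varepsilon\le T$ after finitely many trials.*

*Proof.* The residual tends to zero along the sequence in Theorem 2(b). □

## 6. Examples

The first two examples share a lower level with $n=m=l=2$:

$$
F(x,y)=\begin{pmatrix}y_1-x_1\\y_2+1\end{pmatrix},\qquad g_{1,2}(x,y)=y_2-\tfrac12\|y\|^2\pm x_2y_1.
$$

The set $C(x)$ lies in the unit disc centred at $(0,1)$, and $(0,1)$ is a Slater point. Thus A1–A3 and A5′ hold. We have

$$
L_1=(1+\lambda_1+\lambda_2)y_1-x_1-x_2(\lambda_1-\lambda_2),\qquad L_2=y_2+1-(\lambda_1+\lambda_2)(1-y_2).
$$

At $x=0$ the solution is $y=0$, and $\Lambda(0)=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. At this point (4) gives

$$
\theta_1=\tfrac12\,\partial f/\partial y_1,\qquad q=\nabla_xf+\theta_1\,(1,\ \lambda_1-\lambda_2)^T. \tag{16}
$$

**Example 1.** *Algorithm S fails under Slater's condition.* Let $X_{\rm ad}=[-1,1]^2$ and $f=y_1-x_1x_2^2$. By (16), $q_1=1/2$ at the origin for every multiplier. The origin is therefore not weakly stationary.

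At $x=0$ the solution of (6) has $y_1=0$ and $\lambda_1=\lambda_2=:\ell_\mu$, where $\ell_\mu\to1/2$ as $\mu\to0$. The same vector solves (6) at every $x=(0,t)$. Differentiating (6) at such a point gives

$$
\nabla f_\mu(0,t)=\Big(\frac1{1+2\ell_\mu+2\ell_\mu^2t^2/\mu^2}-t^2,\ \ 0\Big)^T.
$$

This gradient vanishes at a unique $t_\mu>0$, and $t_\mu^4\le\mu^2/(2\ell_\mu^2)$. Hence exact KKT points of $(P_\mu)$ converge to the origin. By Theorem 2, the origin is never a limit point of Algorithm M.

**Example 2.** *No constraint qualification holds at the solution.* Let

$$
X_{\rm ad}=\{x:|x_1|\le x_2\le1\},\qquad f^\pm=\pm y_1+x_2^2.
$$

On $X_{\rm ad}$ we have $y(x)=0$, with multipliers satisfying $\lambda_1+\lambda_2=1$ and $x_2(\lambda_1-\lambda_2)=-x_1$. The origin is therefore the unique solution for both objectives.

The condition $-q\in\mathcal N(0)$ means $q_2\ge|q_1|$. By (16), it forces $\lambda=(1,0)$ for $f^+$ and $\lambda=(0,1)$ for $f^-$. So for each $\lambda\in\Lambda(0)$, the point $(0,0,\lambda)$ minimizes both objectives in the KKT reformulation, yet fails to be weakly stationary for at least one of them.

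Consequently, no condition on the constraints that makes all local minimizers stationary can hold at any of these points. In particular, the Guignard qualification [5] fails. The results recalled in the introduction do not apply at the solution, whereas all hypotheses of Theorem 2(a) and (b) are satisfied. A similar failure of the Guignard qualification was exhibited in [7].

**Example 3.** *The bound in A5′ is needed.* Let $n=m=1$, $X_{\rm ad}=[-1,1]$, and

$$
F=y,\qquad g=\big(x^2(y-x),\ 3-y,\ 3+y\big),\qquad f=2y-x.
$$

Assumptions A1–A4 and A6 hold, $y(x)=\max(x,0)$, and $f_0(x)=|x|$. Multipliers exist at every $x$, but $\lambda_1=1/x$ for $x>0$.

Equation (4) and the complementarity conditions in (5) force $q=-1$ for $x\le0$, and $q=1$ for $x>0$. In neither case is $-q\in\mathcal N(x)$. The problem has no weakly stationary point at all. Thus no algorithm can have the property in Theorem 2(a) if A5′ is weakened to the existence of multipliers.

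## 7. Conclusions

For strongly monotone MPECs with compact feasible sets, bounded lower-level multipliers suffice for a smoothing method to have only M-stationary limit points. The method must choose its starting points suitably, since arbitrary KKT points of the smoothed problems can converge to nonstationary points once the constant rank condition is dropped.

The trials are fixed-point problems, and their existence has been proved only under A6. We have given no bound on the work needed to compute them, and we have not tested the method numerically. It remains open whether the same guarantee can be obtained efficiently from local minimization alone.
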